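# When Does Sequential Price Competition Need Contraction? Sharp Thresholds In $s$-Concavity And Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ sellers who repeatedly post public prices and privately observe demands drawn from unknown single-index models with increasing $s$-concave links. For this model, Bracale, Banerjee, Shi and Sun obtained regret $\tilde O(T^{5/7})$ when the best-response operator is a contraction. We determine the cost of removing that assumption. For links of Hölder smoothness $\alpha\ge2$, we give a policy with regret $\tilde O(T^{\max\{1/2,\,3/(2\alpha+1)\}})$ that needs neither contraction nor a unique equilibrium. Hence nothing is lost when $\alpha\ge5/2$. For $\alpha<5/2$ there is a sharp threshold in $s$. Suppose cross-price effects total at most a fraction $\rho\le1$ of the own-price effect, and $N$ exceeds an absolute constant. Then the minimax regret exponent is $1/2$ for $s\ge-1/(1+\rho)$ and jumps to $3/(2\alpha+1)$ for every smaller $s$. The upper bound uses topological degree to explore along connected sets of approximate equilibria. The lower bound holds even if the sellers pool all their data.

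## 1 Introduction

A seller in a competitive market must learn its demand curve while its rivals move the part of the curve that matters. Bracale et al. (2025a) study this problem for single-index demand with unknown increasing $s$-concave links. Their regret bound requires the best-response operator to be a contraction. They note that this is automatic when own-price effects dominate cross-price effects and $s>-1/2$. An equilibrium exists, however, for every $s>-1$.

Is the value $-1/2$ an artifact of iterating best responses, or are the markets beyond it harder for every policy? The answer depends on the smoothness $\alpha$ of the links. Let $\rho\le1$ bound the ratio of total cross-price effects to the own-price effect, and put
$$s^\star=-\frac1{1+\rho}.$$
For any fixed number of sellers above an absolute constant, the minimax regret has the following exponent in $T$.

| | $2\le\alpha<5/2$ | $\alpha\ge5/2$ |
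|---|---|---|
| $s\ge s^\star$ | $1/2$ | $1/2$ |
| $-1<s<s^\star$ | $3/(2\alpha+1)$ | $1/2$ |

For twice differentiable links and $\rho=1$, the exponent jumps from $1/2$ to $3/5$ exactly at $s=-1/2$.

**The Roles of Shape and Smoothness.** A best response depends on a weighted sum of rivals' prices, with slope between $s/(1+s)$ and $1$. When $s\ge s^\star$, price disturbances are never amplified, and an equilibrium can be located by examining few price vectors. When $s<s^\star$, it can be hidden in a large family of near-equilibria, and entire demand curves must be estimated to find it. That family can be taken to be connected, so moving along it is a cheap experiment. At $\alpha=5/2$, the cost of this experiment falls to the $\sqrt T$ that even a monopolist pays.

## 2 Related Literature and Contributions

**Price Competition with Demand Learning.** Regret of order $\sqrt T$ is known for linear demand (Li et al., 2024) and, up to logarithms, for known links under contraction (Bracale et al., 2025b). Local experimentation gives comparable rates for nonparametric demand under stability conditions (Yang et al., 2024; Light and Wang, 2026) and in strongly monotone games (Ba et al., 2025). Our bound for $s>s^\star$ is of this type and is included for completeness. The contribution concerns $s\le s^\star$.

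**Semiparametric Contextual Pricing.** Rivals' prices resemble the contexts faced by a monopolist. For that problem, Wang and Chen (2025) found the exponent $3/5$ at $\alpha=2$. With arbitrary contexts, Fan et al. (2026) found $(2\alpha-1)/(4\alpha-3)$, which exceeds $1/2$ for every $\alpha$. Chai et al. (2026) obtained $\max\{1/2,3/(2\alpha+1)\}$ by assuming diverse i.i.d. contexts and using their variation in place of price experiments. We borrow this idea. In our setting the sellers must generate the variation themselves, and they incur regret whenever they leave equilibrium. Contextual lower bounds do not transfer either, since nothing forces the sellers to visit many contexts.

**Fixed-Point Search.** Hiding a path in a Brouwer map is due to Hirsch et al. (1989), and players serve as arithmetic gates in Daskalakis et al. (2009). Our route-deletion argument adapts ideas of Nayak (2011) and Göös and Rubinstein (2018). The added difficulty is that the instance must be stored in a constant number of smooth univariate functions. At $s=s^\star$ we use the pyramids and balanced points of Chen et al. (2024). We also use localization by degree (Kearfott, 1979), barycentric spanners (Awerbuch and Kleinberg, 2008), and signalling through actions (Boursier and Perchet, 2019).

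### 2.1 Summary of Key Contributions

**Optimal regret without contraction.** One policy attains the exponent $\max\{1/2,3/(2\alpha+1)\}$ for all $s>-1$ and cross-price effects of any size.

**A matching lower bound.** This exponent cannot be improved for any $s<s^\star$, even with substitute products and strongly concave revenues.

**The critical case.** At $s=s^\star$ contraction can fail, but the exponent remains $1/2$.

**General Notation.** We write $\|\cdot\|$ for the maximum norm, $\mathcal P=[0,1]^N$, and $\Pi$ for coordinatewise projection onto $\mathcal P$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the parameters $N,s,\rho,\alpha,B$ below, and $\tilde O$ also hides logarithms.

## 3 Problem Formulation

In period $t\le T$ the sellers simultaneously post prices $p^{(t)}\in\mathcal P$, which become public. Seller $i$ alone observes
$$y_i^{(t)}=\lambda_i(p^{(t)})+\varepsilon_i^{(t)},\qquad \lambda_i(p)=\psi_i(u_i(p)),\qquad u_i(p)=\langle\gamma_i,p\rangle-p_i,$$
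where $\gamma_{ii}=0$. The noise vectors are i.i.d. over time, with centered $1$-sub-Gaussian coordinates. Both $\gamma_i$ and $\psi_i$ are unknown. This is the model of Bracale et al. (2025a) with the own-price coefficient absorbed into the link, which does not affect $s$-concavity.

**Individual Regret.** Let $\mathrm{rev}_i(p)=p_i\lambda_i(p)$, and let $\Gamma_i(p)$ be the best response to $p_{-i}$. Define
$$\Delta_i(p)=\mathrm{rev}_i(\Gamma_i(p),p_{-i})-\mathrm{rev}_i(p),\qquad \mathrm{Reg}_i(T)=\mathbb E\sum_{t\le T}\Delta_i(p^{(t)}).$$
A policy gives each seller a rule based on past prices, its own past demands and private randomness.

**Nash Equilibrium (NE).** A price vector is an NE if all the losses $\Delta_i$ vanish there. There may be many.

### 3.1 Main Assumptions

Fix known parameters $s\in(-1,0]$, $\rho>0$, $\alpha\in[2,3]$ and $B\ge1$. The classes below are nested, so our upper bounds also cover larger $s$ and smoother links.

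**Assumption 3.1.** For each $i$, $\|\gamma_i\|_1\le\rho$. On $\mathcal U=[-1-\rho,\rho]$ the link $\psi_i$ is $C^2$ and $s$-concave, that is, $\psi_i\psi_i''+(s-1)(\psi_i')^2\le0$. Moreover,
$$B^{-1}\le\psi_i,\psi_i'\le B,\qquad|\psi_i''|\le B,\qquad|\psi_i''(u)-\psi_i''(u')|\le B|u-u'|^{\alpha-2}.$$

**Assumption 3.2.** The price cap does not bind: $\partial_{p_i}\mathrm{rev}_i(p)\le0$ whenever $p_i=1$.

Assumption 3.2 says that best responses solve the first-order condition. Bracale et al. (2025a) do not list it, but the quadratic loss bound in their analysis requires it.

Let $\mathfrak R(T)$ be the infimum over policies of the supremum of $\max_i\mathrm{Reg}_i(T)$ over all such markets and noise laws. We work with
$$m_i=\psi_i/\psi_i',\qquad F_i(p)=m_i(u_i(p))-p_i,\qquad\Phi(p)=p+F(p)/\Lambda,\qquad\Lambda=2+B^4.$$

**Lemma 3.3.**
1. $F$ is $O(1)$-Lipschitz, with $F_i>0$ when $p_i=0$ and $F_i\le0$ when $p_i=1$. Also $\Delta_i\asymp F_i^2\asymp(p_i-\Gamma_i)^2$.
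2. $\Phi$ maps $\mathcal P$ into itself, and its fixed points are the NEs. If $\rho\le1$, it has Lipschitz constant $1-\kappa/\Lambda$, where $\kappa=1+s(1+\rho)$.

Note that $\kappa$ changes sign at $s^\star$. All proofs are in the Appendix.

## 4 Proposed Algorithm

A *reading* at $p$ with accuracy $\delta\le1$ posts $p$ for $\lceil C\delta^{-2}\log T\rceil$ periods. Each seller then clips its average demand to $[1/B,B]$, divides it by $B$, and posts the result as its price for one period. This announcement makes the averages public.

For suitable $C$, with probability at least $1-1/T$, every reading estimates every $\lambda_i$ to its stated accuracy. The complementary event contributes $O(1)$ regret, so we assume throughout that all readings are accurate. The *cost* of a procedure is the largest total loss $\sum_t\Delta_i(p^{(t)})$ that a seller incurs during it. A reading costs $O(1+\|F(p)\|^2\delta^{-2}\log T)$.

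**Lemma 4.1.** For $p\in\mathcal P$ and $h\le1$, all the values $\psi_i'(u_i(p))$ and $F_i(p)$ can be estimated within $h$ at cost $O((\|F(p)\|+h)^2h^{-4}\log T)$.

We call this procedure a *probe*. It perturbs prices, so its cost bound is of order $h^{-2}\log T$ even at an NE. Our policy uses only $O(1)$ probes per scale. To keep track of an NE, it uses the Brouwer degree at $0$ of
$$G(z)=F(\Pi z)+\Pi z-z,\qquad z\in\mathbb R^N.$$

**Algorithm 1 (Degree-Guided Search).** *Input:* a tolerance $\epsilon$ and a small constant $c_0$.

1. Estimate each $\gamma_i$ with $\ell_1$ error at most $c_0\epsilon/2$ (Proposition 5.1). Set $O_0=(-2B^2,2B^2)^N$ and $r_k=4^{-k}B^2$.
2. For $k=0,1,\dots$, as long as $r_k>\epsilon$:
   - Estimate $F$ on $\Pi\overline{O_k}$ by Proposition 5.2 with $h=c_0r_k$. Put $\widehat G(z)=\widehat F(\Pi z)+\Pi z-z$.
   - Let $O_{k+1}$ be a connected component of $\{z\in O_k:\|\widehat G(z)\|<r_k/2\}$ on which $\widehat G$ has nonzero degree.
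3. Choose a point $z$ of the last set and post $\Pi z$ in all remaining periods.

The estimates are public and piecewise linear, so the sellers can make these choices by a common measurable rule. If a step is impossible, they post arbitrary prices. Losses are nonnegative, so stopping at period $T$ can only reduce the costs bounded below.

## 5 Regret Analysis

### 5.1 Estimation of the model parameters

**Proposition 5.1.** For $\delta\le1$, estimates with $\|\widehat\gamma_i\|_1\le\rho$ and $\|\widehat\gamma_i-\gamma_i\|_1\le\delta$ can be obtained at cost $O(\delta^{-2}\log T)$.

**Proposition 5.2.** Let $Q\subset\mathcal P$ be a known compact connected set on which $\|F\|\le r$. Let $h\le1$, and suppose the estimates of Proposition 5.1 are available with $\delta=h/2$. Then a continuous $\widehat F$ with $\sup_Q\|\widehat F-F\|=O(h)$ can be obtained at cost
$$O\Big((1+r/h)^2\big(h^{-2}+h^{-3/(\alpha-1)}\big)\log T\Big).$$

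### 5.2 Individual regret bounds

Write $\xi=\max\{1/2,\,3/(2\alpha+1)\}$.

**Theorem 5.3.** Let Assumptions 3.1 and 3.2 hold.
1. **No contraction.** For every $\rho>0$ and $s>-1$, Algorithm 1 with $\epsilon=(\log T/T)^{(1-\xi)/2}$ has $\mathrm{Reg}_i(T)=O(T^\xi(\log T)^{1-\xi})$.
2. **Above the threshold.** If $\rho\le1$ and $s>s^\star$, then $\mathfrak R(T)=O(\sqrt{T\log T})$.
3. **At the threshold.** If $\rho\le1$ and $s=s^\star$, then $\mathfrak R(T)\le T^{1/2+o(1)}$.

**Theorem 5.4.** There are absolute constants $N_0,C$ and a constant $B_0(s,\rho)$ such that the following holds for $B\ge B_0$ and all large $T$.
1. $\mathfrak R(T)\gtrsim\sqrt T$.
2. If $s<s^\star$ and $N\ge N_0$, then $\mathfrak R(T)\gtrsim T^{3/(2\alpha+1)}(\log T)^{-C}$.

Both bounds hold for a planner who knows every $\gamma_i$, sees every demand and sets every price. The markets in part 2 have $\gamma_{ij}\ge0$ and revenues that are strongly concave in the own price.

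**Corollary 5.5.** If $\rho\le1$, $N\ge N_0$ and $B\ge B_0$, then
$$\lim_{T\to\infty}\frac{\log\mathfrak R(T)}{\log T}=\begin{cases}3/(2\alpha+1),& s<s^\star\text{ and }\alpha<5/2,\\[2pt] 1/2,&\text{otherwise.}\end{cases}$$

**Remark 5.6 (Coordination).** As in Bracale et al. (2025a), all sellers follow a common protocol. The policies in parts 1 and 3 of Theorem 5.3 also disclose demand averages through prices, and we do not claim that they are computationally efficient. The policy in part 2 needs no announcements.

## 6 Future research directions

We have not optimized $N_0$, the dependence of constants on $N$, or the lower-order factors in $T$. When $\rho>1$, $s\ge s^\star$ and $\alpha<5/2$, our results only place the exponent between $1/2$ and $3/(2\alpha+1)$. It is also open whether a simple adjustment rule without announcements can attain $\sqrt T$ regret below the threshold when $\alpha\ge5/2$.

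---

# Appendix

## A Proofs of Lemmas 3.3 and 4.1

**Lemma 3.3.** Since $m_i'=1-\psi_i\psi_i''/(\psi_i')^2$, Assumption 3.1 gives $1+s\le1+m_i'\le\Lambda$. We have
$$\partial_{p_i}\mathrm{rev}_i=\psi_i'(u_i)F_i,\qquad\partial_{p_i}F_i=-(1+m_i'),\qquad\partial_{p_j}F_i=\gamma_{ij}m_i'\quad(j\ne i).$$
The boundary signs follow from $m_i>0$ and Assumption 3.2. Hence $\Gamma_i$ is the unique zero of $F_i$ in the own price, and $F_i=a_i(\Gamma_i-p_i)$ for some $a_i(p)\in[1+s,\Lambda]$. Integrating $\partial_{p_i}\mathrm{rev}_i$ gives part 1.

The same formula shows that $\Phi_i(p)$ lies between $p_i$ and $\Gamma_i(p)$, and equals $p_i$ only if $p_i=\Gamma_i(p)$. Row $i$ of the Jacobian of $\Phi$ has $\ell_1$ norm at most $1-(1+m_i'-\rho|m_i'|)/\Lambda$. For $\rho\le1$, this is at most $1-\kappa/\Lambda$. ∎

**Lemma 4.1.** Put $h'=ch$ for a small constant $c\le1/2$. Take readings of accuracy $h'^2$ at $p$ and, for each $i$, at one of $p\pm h'e_i$ that lies in $\mathcal P$. The difference quotients estimate $\partial_{p_i}\lambda_i=-\psi_i'(u_i(p))$ within $O(h')$. After clipping the estimates of $\psi_i'$ to $[1/B,B]$, we also obtain $F_i(p)$ within $O(h')$. At each point read, $\|F\|\lesssim\|F(p)\|+h$, which gives the cost. ∎

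## B Proofs of Propositions 5.1 and 5.2

**Proposition 5.1.** For each $j$, take two readings of accuracy $c\delta$, modified as follows. Seller $j$ posts $1$ in the first and $0$ in the second, while the others post independent uniform prices. The demands are still $O(1)$-sub-Gaussian. The difference between seller $i$'s two mean demands is
$$D_{ij}=\int_{\mathcal P}\partial_{p_j}\lambda_i=(\gamma_{ij}-\mathbf 1_{i=j})\int_{\mathcal P}\psi_i'(u_i(p))\,dp.$$
Thus $|D_{ii}|\ge1/B$, and $\gamma_{ij}=-D_{ij}/D_{ii}$ for $j\neq i$. Substitute the estimates and take a nearest point in the $\ell_1$ ball of radius $\rho$. This uses $O(\delta^{-2}\log T)$ periods. ∎

**Proposition 5.2.** Treat the sellers one at a time and drop the index $i$. Put $w=h^{1/(\alpha-1)}\ge h$ and $e=\gamma-\widehat\gamma$. Let $\widehat u$ be the index computed from $\widehat\gamma$, so that $|u-\widehat u|\le h/2$.

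*Step 1: readings inside $Q$.* Since $Q$ is connected, $\widehat u(Q)$ is an interval in $\mathcal U$. Divide it by points $x_0,\dots,x_n$ into the fewest $n\ge1$ equal pieces of length $\omega\le w$. Then $n=O(1/w)$, and $\omega\ge w/2$ if $n\ge2$.

Choose $q_j\in Q$ with $\widehat u(q_j)=x_j$, and take a reading $Y_j$ of accuracy $hw$ at each $q_j$. The total cost is $O(w^{-1}+r^2h^{-2}w^{-3}\log T)$.

*Step 2: the index error causes a linear bias.* For $0<j<n$, set
$$v_j=\frac{q_{j+1}-q_{j-1}}{2\omega},\qquad\zeta_j=\langle e,v_j\rangle,\qquad d_j=\frac{Y_{j+1}-Y_{j-1}}{2\omega}.$$
Then $|\zeta_j|\le h/(2w)\le1/2$. The true indices $u(q_{j\pm1})$ differ by $2\omega(1+\zeta_j)$, and their midpoint is within $h/2$ of $x_j$. A symmetric difference quotient of $\psi$ with step $O(w)$ has error $O(w^{\alpha-1})=O(h)$. Therefore
$$d_j=(1+\zeta_j)\,\psi'(x_j)+O(h).\tag{1}$$

*Step 3: removing the bias.* Among the $v_j$, choose a basis $(v_l)_{l\in J}$ of their span with maximal volume. Then $|J|\le N$. By Cramer's rule, $v_j=\sum_{l\in J}c_{jl}v_l$ with $|c_{jl}|\le1$.

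Probe $q_l$ with accuracy $h$ for $l\in J\cup\{0,n\}$, at total cost $O((r+h)^2h^{-4}\log T)$. This gives $\psi'(x_l)$ within $O(h)$ at these points. By (1), we obtain $\zeta_l$ within $O(h)$ for $l\in J$. Since $\zeta_j=\sum_lc_{jl}\zeta_l$, we obtain every $\zeta_j$ within $O(h)$. Clip these estimates to $[-1/2,1/2]$ and apply (1) again. We now know every $\psi'(x_j)$ within $O(h)$.

*Step 4: interpolation.* Clip the derivative estimates to $[1/B,B]$. Since $Y_j=\psi(x_j)+O(h)$, we know each $m(x_j)$ within $O(h)$. Let $\widehat m$ interpolate these estimates linearly. The function $m'$ is Hölder of order $\alpha-2$, so interpolation adds an error $O(w^{\alpha-1})=O(h)$. Take $\widehat F_i(p)=\widehat m(\widehat u(p))-p_i$. ∎

## C Proof of Theorem 5.3

### C.1 Proof of part 1

We use two standard properties of the degree $\deg(G,O)$ at $0$ on a bounded open set $O$. It is unchanged if $G$ is replaced by a continuous $G'$ with $\|G'-G\|<\|G\|$ on $\partial O$. It is also additive over disjoint open subsets that together contain all the zeros.

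We claim that each $O_k$ is open and connected, and that
$$\deg(G,O_k)\ne0,\qquad\|G\|\ge r_k\text{ on }\partial O_k,\qquad\|G\|\le3r_k\text{ on }\overline{O_k}.\tag{2}$$
For $k=0$, this follows by comparing $G$ with $-z$, since $G_i(z)+z_i=m_i(u_i(\Pi z))\in[0,B^2]$.

Assume (2) for $k$. By the boundary signs in Lemma 3.3, $F_i(\Pi z)$ and $(\Pi z-z)_i$ never have opposite signs. Hence $\|F(\Pi z)\|\le\|G(z)\|$, and Proposition 5.2 applies to $\Pi\overline{O_k}$ with $r=3r_k$. For small $c_0$, it gives $\|\widehat G-G\|\le r_{k+1}$ on $\overline{O_k}$.

It follows that $\deg(\widehat G,O_k)\neq0$ and that $\|\widehat G\|\ge3r_{k+1}$ on $\partial O_k$. The zeros of $\widehat G$ form a compact set, which meets finitely many components of $\{z\in O_k:\|\widehat G\|<2r_{k+1}\}$. By additivity, one of these has nonzero degree, so $O_{k+1}$ exists.

On $\partial O_{k+1}$ we have $\|\widehat G\|=2r_{k+1}$. Together with $\|\widehat G-G\|\le r_{k+1}$, this gives all three statements of (2) for $k+1$.

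The stage costs grow geometrically, and the final price vector has loss $O(\epsilon^2)$. Therefore
$$\mathrm{Reg}_i(T)\lesssim\big(\epsilon^{-2}+\epsilon^{-3/(\alpha-1)}\big)\log T+T\epsilon^2.$$
Substituting the stated $\epsilon$ proves part 1. ∎

### C.2 Proof of part 2

Here $\kappa>0$. Let $p^*$ be the fixed point of $\Phi$, and put $q=1-\kappa/(2\Lambda)$. Starting anywhere, probe $p^k$ with accuracy $\kappa q^k/2$ and set $p^{k+1}=\Pi(p^k+\widehat F/\Lambda)$. Each seller needs only its own coordinate of $\widehat F$.

Lemma 3.3 gives $\|p^k-p^*\|\le q^k$ by induction, so the $k$th probe costs $O(q^{-2k}\log T)$. Once $q^k\le(\log T/T)^{1/4}$, post $p^k$ in all remaining periods. The regret is $O(\sqrt{T\log T})$. ∎

### C.3 Proof of part 3

Now $\Phi$ is only nonexpansive. A bound on the number of probes is not enough, because an accurate probe far from equilibrium is expensive. We use the following lemma at several scales.

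**Lemma C.1.** Let $K\ge4$, and let $\Psi:\mathcal P\to\mathcal P$ be a $(1-1/K)$-contraction with fixed point $p^\dagger$. Suppose a point of $\mathcal P$ within $R\le1$ of $p^\dagger$ is known. Then one can find a point of $\mathcal P$ within $R/2$ of $p^\dagger$ using $O(\log K)$ evaluations of $\Psi$. Each is made within $2R$ of $p^\dagger$ and may have error $R/(12K)$.

Fix an integer $L\ge1$ and put $K=T^{1/(4L)}$, with $T$ large enough that $K\geq 4$. Constants below may depend on $L$. Set $\Phi_0=\Phi$, and let $\Phi_{j+1}(x)$ be the fixed point of
$$\Psi(p)=(1-1/K)\Phi_j(p)+x/K.$$
By induction each $\Phi_j$ is a nonexpansive self-map of $\mathcal P$. The residual $\varrho_j(x)=\|\Phi_j(x)-x\|$ is thus $2$-Lipschitz, and the fixed-point equation gives
$$\varrho_j(\Phi_{j+1}(x))=\frac{\varrho_{j+1}(x)}{K-1}\le\frac{2\varrho_{j+1}(x)}{K}.\tag{3}$$

We claim that, for $j\le L$ and $h\le1$, the point $\Phi_j(x)$ can be computed within $h$ at cost
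$$O\big(K^{2j}(\log T)^{j+1}\,(\varrho_j(x)+Kh)^2h^{-4}\big).\tag{4}$$
For $j=0$, use Lemma 4.1. To pass from $j$ to $j+1$, apply Lemma C.1 to $\Psi$ with $R=1,1/2,\dots$, as long as $R>h$. By (3), each evaluation point has $\varrho_j\le2\varrho_{j+1}(x)/K+4R$. By (4), evaluating $\Phi_j$ there within $R/(12K)$ costs
$$O\big(K^{2j+2}(\log T)^{j+1}(\varrho_{j+1}(x)+KR)^2R^{-4}\big).$$
There are $O(\log T)$ evaluations for each $R$. The sum over $R$ is dominated by a geometric series, which proves (4).

Now take any $x_L\in\mathcal P$. For $j=L,\dots,1$, let $x_{j-1}$ approximate $\Phi_j(x_j)$ within $K^{j-L-1}$. By (3) and induction, $\varrho_j(x_j)\le(4/K)^{L-j}$. By (4), each of these steps costs $O(K^{2L+4}(\log T)^{L+1})$.

Posting $x_0$ afterwards costs $O(TK^{-2L})$. The total is $O(T^{1/2+1/L}(\log T)^{L+1})$, and $L$ is arbitrary. ∎

### C.4 Proof of Lemma C.1

Put $\eta=R/(12K)$. Let $Q$ be the set of points of $\mathcal P$ within $R$ of the known point. It is a box with sides in $[R,2R]$. Divide it into $8^N$ congruent cells with sides in $[R/8,R/4]$. Each cell $C$ keeps a surviving subset $S_C$, initially equal to $C$. Call the cell *live* while $\mathrm{vol}(S_C)\ge\eta^N$.

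For $p\in Q$, define a measure and $2N$ pyramids by
$$\nu_p=\sum_{C\text{ live}}\big(\mathrm{dist}(p,C)-R/4\big)_+\,\mathrm{vol}|_{S_C},\qquad P_i^\pm(p)=\{q:\pm(q_i-p_i)=\|q-p\|\}.$$
The function $\nu_p(P_i^+(p))-\nu_p(P_i^-(p))$ is continuous in $p$. It is nonnegative on the lower $i$th face of $Q$ and nonpositive on the upper one. By the Poincaré–Miranda theorem, all $N$ of these functions vanish at some $p$.

If $\nu_p=0$, return $p$. Otherwise evaluate $\widehat\Psi(p)$. For each $i$, select $P_i^-(p)$ if $\widehat\Psi_i(p)\ge p_i$, and select $P_i^+(p)$ otherwise. Delete the selected pyramids from every cell farther than $R/4$ from $p$, and repeat.

The pyramids cover space and overlap only in null sets, so half of the mass of $\nu_p$ is deleted. Some live cell therefore loses at least half of its surviving volume. This can happen only $O(\log K)$ times.

Let $C^\dagger$ be a cell containing $p^\dagger$. The points $q\in C^\dagger$ within $\eta$ of $p^\dagger$ have total volume at least $\eta^N$, and we show that none is deleted. If $\|p-p^\dagger\|>R/4$ and $\widehat\Psi_i(p)\ge p_i$, then
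$$p_i-q_i\le(1-1/K)\|p-p^\dagger\|+2\eta<\|p-p^\dagger\|-\eta\le\|p-q\|.$$
Thus $q\notin P_i^-(p)$, and the other sign is symmetric. Hence $C^\dagger$ stays live. The returned point is within $R/4$ of $C^\dagger$, and so within $R/2$ of $p^\dagger$. ∎

## D Proof of Theorem 5.4

Take independent standard Gaussian noise. For any planner and two markets with mean demands $\lambda$ and $\lambda'$, the laws of the full history satisfy
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\tfrac12\,\mathbb E\sum_{t,i}\big(\lambda_i(p^{(t)})-\lambda_i'(p^{(t)})\big)^2.\tag{5}$$

### D.1 Proof of part 1

This is the uninformative-price argument of Broder and Rusmevichientong (2012). Let all $\gamma_i=0$ and $\psi_i(u)=e^{\vartheta_i(u+1/2)}$, so that $\Gamma_i=1/\vartheta_i$. In the first market all $\vartheta_i=2$. In the second, $\vartheta_1$ is changed to $2+\delta$, where $\delta=T^{-1/4}$.

The demands differ by $O(\delta|p_1-1/2|)$. If seller 1 has regret at most $c\sqrt T$ in the first market, then (5) is $O(c)$. For small $c$, the event $|p_1-1/2|\le\delta/12$ in a uniformly random period has probability at least $3/4$ in that market. By Pinsker's inequality, it has probability at least $1/2$ in the second. There $|\Gamma_1-1/2|\ge\delta/6$, so the regret is $\gtrsim T\delta^2=\sqrt T$. ∎

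### D.2 Proof of part 2

Let $n=2^k$ and $M=k^2$. The de Bruijn graph has vertices $0,\dots,n-1$ and edges $j=0,\dots,2n-1$, with edge $j$ going from $\lfloor j/2\rfloor$ to $j\bmod n$. A flow $f\in\mathbb Z^{2n}$ is *admissible* if $0\le f_j\le M$ for all $j$. Its net inflow at vertex $u$ is
$$f_u+f_{n+u}-f_{2u}-f_{2u+1}.$$
We say that $f$ *ends at* $v\neq0$ if the net inflow is $-1$ at $0$, is $1$ at $v$, and vanishes elsewhere.

**Lemma D.1.** There are absolute constants $N_0$ and $C_0\ge2$ with the following property. Let $s<s^\star$, $B\ge B_0(s,\rho)$ and $H=k^{C_0}$, with $k$ large. Each admissible flow determines a market with $N_0$ sellers that satisfies Assumptions 3.1 and 3.2 and has strongly concave revenues. The vectors $\gamma_i\ge0$ and a function $X_1:\mathcal P\to\mathbb R$ do not depend on the flow, and:

- **(a)** For each $p$ and $i$, the value $\lambda_i(p)$ depends on $f$ only through at most eight edges, determined by $(p,i)$. It varies by $O(n^{-\alpha}H^{-3})$ as $f$ varies.
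- **(b)** If $f$ ends at $v$ and $|X_1(p)-v|>2$, then $\max_i\Delta_i(p)\gtrsim n^{-2(\alpha-1)}H^{-12}$.

Any further sellers are isolated, with the links of the first market in Section D.1. To an inadmissible flow we assign the market of the zero flow. Choose the least $k$ with $n^{2\alpha+1}\ge T$.

*Step 1: random flows.* View vertices as $k$-bit words. The *route* from $u$ to $u'$ is the $k$-step walk that shifts in the bits of $u'$. For a uniformly random permutation $\pi$ and a vertex set $S$, let $f^{\pi,S}$ be the sum of the routes from $u$ to $\pi(u)$, over all $u$ with $\pi(u)\notin S$.

A route uses a given edge at step $l$ exactly when its start and end lie in given sets of sizes $2^{l-1}$ and $2^{k-l}$. The probability that at least $k$ routes do so is at most
$$\binom{2^{l-1}}{k}\Big(\frac{2^{k-l}}n\Big)^k\le\frac{2^{-k}}{k!}.$$
By a union bound over edges and steps, $f^{\pi,\emptyset}$ is admissible with probability at least $1-2k/k!$.

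Call $\pi$ *good* if $f^{\pi,\emptyset}$ is admissible and $\pi(0)\ne0$. This has probability $1-o(1)$. For good $\pi$, the flow $f^{\pi,\{0\}}$ ends at $v=\pi^{-1}(0)$.

*Step 2: two missing routes are symmetric.* Let $\widehat X$ be the value of $X_1(p^{(t)})$ in a uniformly random period. Draw a nonzero vertex $a$ uniformly, put $v'=\pi^{-1}(a)$, and run the planner in the market of $f^{\pi,\{0,a\}}$.

Exchanging the values $0$ and $a$ of $\pi$ preserves both the law of $(\pi,a)$ and this flow, while it swaps $v$ and $v'$. So $\widehat X$ is as likely to be within $2$ of $v$ as within $2$ of $v'$. Both can happen only if $|v-v'|\le4$, which has probability $o(1)$. Hence
$$\mathbb P(|\widehat X-v|\le2)\le\tfrac12+o(1).\tag{6}$$

*Step 3: the second deletion is undetectable.* Fix a good $\pi$. Each edge lies on at most $M$ routes. By (a), for each $(p,i)$, at most $8M$ choices of $a$ make $\lambda_i(p)$ differ between the markets of $f^{\pi,\{0\}}$ and $f^{\pi,\{0,a\}}$. Apply (5) with the expectation taken in the former market, which does not depend on $a$. The average divergence over $a$ is
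$$O\big(T\cdot Mn^{-1}\cdot n^{-2\alpha}H^{-6}\big)=o(1).$$

By Pinsker's and Jensen's inequalities, (6) also holds in the market of $f^{\pi,\{0\}}$, on average over $\pi$. So for some good $\pi$, the event $|\widehat X-v|>2$ has probability at least $1/3$ in that market. By (b),
$$\sum_i\mathrm{Reg}_i(T)\gtrsim Tn^{-2(\alpha-1)}H^{-12}\gtrsim T^{3/(2\alpha+1)}(\log T)^{-12C_0}.\qquad∎$$

It remains to prove Lemma D.1. We first encode the flow in a constant number of equations, and then realize those equations by sellers.

### D.3 From flows to equations

**Lemma D.2.** There are absolute constants $d$ and $C_0\geq 2$, and fixed linear forms $\ell_1,\dots,\ell_d$ on $\mathbb R^d$, with the following property. For large $k$ and $H=k^{C_0}$, each admissible $f$ determines $C^2$ functions $\phi_l:\mathbb R\to[-n,n]$ with $|\phi_l'|,|\phi_l''|\le H$, such that:

1. Each $\phi_l$ is either *public*, meaning independent of $f$, or *hidden*. A hidden $\phi_l$ has an antiderivative $\Xi_l$ with $|\phi_l|,|\Xi_l|\le H$. On any given unit interval, $\Xi_l$ depends on at most eight fixed coordinates of $f$.
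2. If $f$ ends at $v$ and $|X_l-\phi_l(\ell_l(X))|\le1/H$ for all $l$, then $|X_1-v|\le2$.

*Proof. Step 1: a planar field.* Let $A:\mathbb R\to\mathbb R$ be continuous, with $A(0)=0$, slope $f_j$ on $[j,j+1]$, and slope $0$ outside $[0,2n]$. It takes integer values at integers.

Let $D(x)$ be $A(2x)$ minus the linear interpolant of $x\mapsto A(2x)$ at the integers. On $[u,u+1]$, $D$ is a tent of signed height $(f_{2u}-f_{2u+1})/2$.

On $[0,n]^2$, define the unit vector field $V=e^{2\pi\mathrm i\Theta}\in\mathbb C=\mathbb R^2$ by
$$\Theta(x,y)=A(x)+A\big(n+(x\wedge y)\big)-A\big(x+(x\wedge y)\big)+\frac ynD(x)+\frac{x\wedge1}2 .$$
It is $O(M)$-Lipschitz. On the left side of the square $V=1$, and on the right side $V=-1$. On the bottom side $V=e^{\pi\mathrm i(x\wedge1)}$, so $\operatorname{Im}V\ge0$.

On the top side, $\Theta-(x\wedge1)/2$ starts at an integer, and its slope on $[u,u+1]$ is the net inflow at $u$. If $f$ ends at $v$, then $V(x,n)=e^{-\pi\mathrm ix}$ on $[0,1]$, and $V(x,n)=-1$ on $[1,n]\setminus(v,v+1)$.

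Let $\Pi_n$ denote coordinatewise clipping to $[0,n]$, and let $\tau=c/M$ for a small absolute constant $c$. We claim that, for $z=(x,y)\in[0,n]^2$,
$$\|\Pi_n(z+V(z))-z\|\le\tau\quad\Longrightarrow\quad x\in(v,v+1).\tag{7}$$
Under the hypothesis, each coordinate of $V(z)$ either has size at most $\tau$ or points toward a side within distance $\tau$ of $z$. Near the left and right sides, $V$ points inward. So $|\operatorname{Re}V|\le\tau$, and hence $|\operatorname{Im}V|\ge1/2$.

Near the bottom, $\operatorname{Im}V>-1/2$. Thus $z$ is within $\tau$ of the top and $\operatorname{Im}V(z)\ge1/2$. It follows that $\operatorname{Im}V(x,n)>0$, which proves (7).

*Step 2: local storage.* Let $R$ be one of $\cos2\pi A$, $\sin2\pi A$ and $D$. Then $|R|\le M$, and on each $[u,u+1]$ the function $R$ depends on at most two coordinates of $f$. We need the antiderivatives of the stored functions to be local too.

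Let $b_1,b_2$ be tents of unit integral supported on $[0,\frac12]$ and $[\frac12,1]$. For $x\in[u,u+1]$ and $e=1,2$, put
$$R_e(x)=R(x)+M-\Big(M+\int_u^{u+1}R\Big)\,b_e(x-u).$$
The subtracted terms are nonnegative, and at each point one of them vanishes. Therefore $R=\max(R_1,R_2)-M$.

Each $R_e$ has size and Lipschitz constant $O(M)$, and integrates to zero on every $[u,u+1]$. Its antiderivative from $0$ therefore vanishes at the integers, and on each such interval depends on at most two coordinates of $f$. The hidden functions will be the $R_e$ and their integer translates.

*Step 3: a program of constant length.* A *gate* applies a univariate function to a fixed linear form in earlier values. Start from $x=\Pi_nX_1$ and $y=\Pi_nX_2$. Then $V(x,y)$ is a product of four unit complex numbers, three of which are values of $e^{\pm2\pi\mathrm iA}$. It is computed by an absolute number of gates, using the $R_e$, public functions, and the identities
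$$a\wedge b=a-(a-b)_+,\qquad\max(a,b)=b+(a-b)_+,\qquad4ab=(a+b)^2-(a-b)^2.$$
Only quantities of size $O(M)$ are multiplied. Extend each public function by constants outside the range in which it is used. For large $k$, all gates are then $O(M)$-Lipschitz and bounded by $n$.

Let $X_3,\dots,X_d$ be the gate values, and close the system with
$$X_1=\Pi_n(x+\operatorname{Re}V),\qquad X_2=\Pi_n(y+\operatorname{Im}V).$$
If every equation holds within $\tau'$, errors grow along the program to at most $(CM)^d\tau'$. Take $\tau'=M^{-d-2}$. For large $k$, (7) then applies and gives $|X_1-v|\le2$.

Finally, convolve every gate function with a smooth probability kernel of width $M^{-d-4}$. This changes each function by at most $\tau'/2$ and bounds its second derivative by a fixed power of $M$. On a unit interval, each smoothed antiderivative involves at most four intervals $[u,u+1]$. Taking $C_0$ large completes the proof. ∎

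### D.4 From best responses to links

Put $p_\circ=(3-s)/4$ and $a=(1+s)/8$, so that $[p_\circ-a,p_\circ+a]\subset[5/8,1)$.

**Lemma D.3.** Let $g:\mathbb R\to[p_\circ-a,p_\circ+a]$ be $C^1$, with $s/(1+s)\le g'\le1/2$. Suppose $g'$ is Hölder of order $\alpha-2$, with a constant depending only on $s,\rho$. Let $(\log W)'=1/g$ and $|\log W(0)|\le1$. Then
$$\psi(u)=\min_{z>u}\frac{W(z)}{z-u}\tag{8}$$
satisfies Assumptions 3.1 and 3.2 for $B\ge B_0(s,\rho)$. The minimizer solves $z-g(z)=u$. A seller with this link has best response $g(\langle\gamma_i,p\rangle)$ and strongly concave revenue.

*Proof.* The logarithmic derivative in $z$ of the ratio in (8) has the sign of $z-g(z)-u$, which is strictly increasing. This identifies the minimizer $z(u)$ and shows that it is $C^1$ and $2$-Lipschitz.

The envelope formula gives $(\log\psi)'(u)=1/g(z(u))$. Thus $m=\psi/\psi'$ satisfies
$$m(u)=g(z(u)),\qquad m'=\frac{g'}{1-g'}\in[s,1].$$
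So $\psi$ is $s$-concave. The remaining bounds in Assumption 3.1 follow from $\psi'=\psi/m$ and $\psi''=\psi(1-m')/m^2$.

The first-order condition $p=m(z-p)$ is solved by $p=g(z)<1$. The second derivative of revenue is $-\psi'\,[2-p(1-m')/m]$, and
$$\frac{p(1-m')}m\le\frac{8(1-s)}{5-3s}<2.\qquad∎$$

### D.5 Proof of Lemma D.1

Since $s<s^\star$, we can choose $\eta\in(0,1]$ such that
$$\frac{1+\eta}\rho\le\frac{-s}{1+s}.\tag{9}$$
This is the only use of the threshold in the lower bound. Fix a smooth odd function $\chi$ with $|\chi|\le a$, $0\le\chi'\le1$, and $\chi(x)=x$ for $|x|\le a/2$. Set
$$w=\frac a{8n},\qquad\epsilon=\frac{w^{\alpha-1}}{H^4},\qquad\theta=\frac{\eta\epsilon}w\in(0,1),\qquad r=\frac\epsilon{H^2}.$$

*The market.* For each equation $l$ of Lemma D.2, introduce three sellers $l^+,l^-,l^0$. Thus $N_0=3d$. Write their prices as $p_\circ+\delta_l^+$, $p_\circ+\delta_l^-$ and $p_\circ+\delta_l^0$, and define $X_l(p)=\delta_l^+/w$. If $\ell_l(X)=\sum_jc_{lj}X_j$, put
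$$Z_l=\frac1w\sum_j\big((c_{lj})_+\delta_j^++(-c_{lj})_+\delta_j^-\big).$$
We prescribe the following best responses.

| Seller | Best response |
|---|---|
| $l^-$ | $p_\circ-\chi(\delta_l^+)$ |
| $l^+$ | $p_\circ-\chi\big((1-\theta)\delta_l^-+\eta\delta_l^0\big)$ |
| $l^0$, with $\phi_l$ public | $p_\circ-\epsilon\phi_l(Z_l)$ |
| $l^0$, with $\phi_l$ hidden | $\big(1/p_\circ+\epsilon\phi_l(Z_l)/p_\circ^2\big)^{-1}$ |

The last entry equals $p_\circ-\epsilon\phi_l(Z_l)+O(r)$, because $\epsilon^2H^2\le r$.

Each entry is a function $g$ of a nonnegative combination of other sellers' prices. We check that Lemma D.3 applies, with weights summing to at most $\rho$.

- Seller $l^-$ puts weight $\rho$ on $l^+$. Then $-1/\rho\le g'\le0$, which is allowed by (9).
- Seller $l^+$ puts weights $\rho(1-\theta)/(1+\eta)$ on $l^-$ and $\rho\eta/(1+\eta)$ on $l^0$. Then $-(1+\eta)/\rho\le g'\le0$, again allowed by (9).
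- Seller $l^0$ uses weights $b|c_{lj}|$, where $b=\rho/\max_l\sum_j|c_{lj}|$. Its weighted sum is $z=z_l+bwZ_l$ for a constant $z_l$. Then $g'=O(\epsilon H/w)=o(1)$ and $g''=O(\epsilon H/w^2)$.

In the first two cases $g''$ is bounded. In the third, the Hölder constant of $g'$ is $O(\epsilon Hw^{1-\alpha})=o(1)$, and $g-p_\circ=o(1)$ uniformly. So Lemma D.3 supplies all the links. For sellers with hidden functions, we take
$$\log W(z)=\frac z{p_\circ}+\frac{\epsilon bw}{p_\circ^2}\,\Xi_l\Big(\frac{z-z_l}{bw}\Big).\tag{10}$$
For all other sellers, we take $W(0)=1$.

*Proof of (a).* Only the links built from (10) depend on $f$. For these, $|g-p_\circ|=O(\epsilon H)=o(w)$. The minimum in (8) may therefore be restricted, for every flow, to $|z-u-p_\circ|\le bw/2$.

On this range, the argument of $\Xi_l$ runs over a unit interval determined by $u$. Hence $\psi(u)$ depends on at most eight edges. By (10), it varies by $O(\epsilon wH)=O(n^{-\alpha}H^{-3})$.

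*Proof of (b).* Suppose every seller is within $r$ of its best response. Substituting the responses of $l^-$ and $l^0$ into that of $l^+$, and using $\eta\epsilon=\theta w$, gives
$$\delta_l^+=\chi\big((1-\theta)\chi(\delta_l^+)+\theta w\phi_l(Z_l)\big)+O(r).\tag{11}$$
We have $|\chi(x)|\le|x|$, $w|\phi_l|\le a/8$ and $r/\theta=O(w/H^2)$. So (11) implies $|\delta_l^+|\le a/8+o(1)$.

Both occurrences of $\chi$ in (11) therefore act as the identity, and
$$\delta_l^+=w\phi_l(Z_l)+O(w/H^2),\qquad\delta_l^-=-\delta_l^++O(r).$$
The second relation gives $Z_l=\ell_l(X)+O(r/w)$. Consequently, for large $k$,
$$|X_l-\phi_l(\ell_l(X))|=O(H^{-2}+Hr/w)\le1/H.$$
Lemma D.2 now gives $|X_1-v|\le2$.

Thus, if $|X_1-v|>2$, some seller is more than $r$ from its best response. By Lemma 3.3, its loss is $\gtrsim r^2\asymp n^{-2(\alpha-1)}H^{-12}$. ∎
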